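\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\claimend}{\hfill$\bullet$\medskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{On the One-Half Duty-Cycle Barrier for Static Linear Feedback\\
Under Periodic DoS Jamming of Unknown Period}
\author{Claude}
\date{Autonomous unpublished manuscript}
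\maketitle

\begin{abstract}
In this paper, we ask how much periodic Denial-of-Service (DoS) jamming a
static linear state feedback with input hold can withstand if it is tuned
without knowing the jammer's period. For every controllable single-input
plant of order $n$, one gain and one sampling period, with an extra update
when each pulse ends, withstand all periodic jammers of duty cycle up to
$\frac12+\frac{\log n}{8n}$. Conversely, if the plant poles lie in a fixed
sector of the right half-plane and $n$ is large, every such controller fails
at duty cycle $\frac12+\frac{2\log n}{n}$. Thus one half is the largest duty
cycle that these controllers can guarantee for all plants. For large $n$, the
repeated-pole design with high gain and fast sampling already fails at duty
cycle $3(\log n)^2/n$. For a chain of $n$ integrators updated continuously
between pulses, a linear time-invariant compensator at the operator needs
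order exponential in $n$ to tolerate a fixed duty cycle above one half.
\end{abstract}

\section{Introduction}

\emph{Cyber-physical systems} often close their feedback loops over wireless
links, which an adversary can block. A simple model of such a
\emph{Denial-of-Service (DoS)} attack is the periodic, or \emph{Pulse-Width
Modulated (PWM)}, jammer; see~\cite{CIH} for a survey. Its two parameters
play different roles. The duty cycle is limited by the attacker's energy
supply. The period is not, and the attacker may select it after the
controller has been deployed.

For a known period, Shisheh Foroush and Mart\'inez~\cite{FM12} showed that
any duty cycle below one can be beaten. They place all closed-loop poles at
$-\lambda$, sample quickly while the jammer sleeps, and take $\lambda$ large.
Their proof is stated for single-input plants of order at most $4$. The later
paper~\cite{FM16} treats general order, and handles unknown jammers by
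identifying them online. Gains adapted to estimated attack parameters are also
the subject of the recent work~\cite{SHL}. In all these designs, the
controller depends on the jammer.

For a controller fixed in advance, De Persis and Tesi~\cite{DT13,DT15} give
sufficient conditions on the duration and frequency of possibly aperiodic
attacks. The tolerated fraction of time is expressed through growth and decay
estimates of the loop. Feng and Tesi~\cite{FT} point out that it is hard to
make this fraction large with static feedback, and they reach the best
possible bound with a predictor that keeps updating the input during the
attack. The paper~\cite{HRSF} bounds from below the jamming effort needed
against a given self-triggered controller. These results do not determine what
the best static gain can achieve.

The closest impossibility result that we know is due to Chitour and
Sigalotti~\cite{CS}. For planar systems whose input is multiplied by a
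persistently exciting signal, they show that the decay rates achievable by
static gains are bounded once the excitation ratio is below a threshold. Their
adversary may use any such signal, and the input is attenuated rather than
held. We use their device of rescaling a high-gain loop to a chain of
integrators.

Here we determine how far the theorem of~\cite{FM12} survives an exchange of
quantifiers. We keep its plants, jammers and triggering law, but let the
jammer choose its period \emph{after} the controller is fixed. Let
$\mathcal D(A,B)$ be the supremum of the duty cycles that can then be
tolerated. We prove that
\begin{equation}\label{eq-intro}
  \frac12+\frac{\log n}{8n}\;<\;\mathcal D(A,B)\;\le\;
  \frac12+\frac{2\log n}{n}\,.
\end{equation}
The first inequality holds for every controllable single-input plant of order
$n$. The second holds when the eigenvalues of $A$ lie in a fixed sector
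$|a|\le\kappa\re a$ and $n\ge n_0(\kappa)$. It covers all gains and all
sampling periods, including deadbeat designs. To our knowledge, neither a
plant-independent guarantee nor a matching obstruction was known for this
problem. The construction uses separated time scales, as in singular
perturbation theory~\cite{KKO}. The obstruction combines a trace identity with
two classical tools: a sensitivity integral of Bode type~\cite{FL}, and the use
of Blaschke products to isolate one term of an exponential sum, familiar from
M\"untz theory~\cite{BE}.

Section~\ref{sec-problem} states the problem, and Section~\ref{sec-prel}
collects two estimates. Sections~\ref{sec-design} and~\ref{sec-converse} prove
the two inequalities in~\eqref{eq-intro}. Section~\ref{sec-examples} examines
the repeated-pole gain of~\cite{FM12} and dynamic compensation of a chain of
integrators. Section~\ref{sec-conclusions} lists what remains open.

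\section{Problem Formulation}\label{sec-problem}

In this section, we describe the loop and the attack. A remote operator
controls the plant
\begin{equation}\label{eq-plant}
  \dot x(t)=Ax(t)+Bu(t),\qquad u(t)=Kx(t_k)\quad\text{for }t\in[t_k,t_{k+1}),
\end{equation}
where $x\in\real^n$, $u\in\real$, and $(A,B)$ is controllable. Holding the
input for a time $s$ after an update multiplies the state by
\begin{equation}\label{eq-H}
  H(s)=e^{As}+\int_0^s e^{Av}\dd v\,BK=I+\int_0^s e^{Av}\dd v\,(A+BK).
\end{equation}

A jammer of \emph{period} $T>0$ and \emph{duty cycle at most} $d\in(0,1)$ is
active on the intervals $[jT-s_j,jT)$, $j\ge1$, where $0\le s_j\le dT$. It
sleeps at all other times. The pulse widths $s_j$ may vary with $j$. Given a
sampling period $\tau>0$, the updates follow the law of~\cite{FM12}:
\begin{equation}\label{eq-trigger}
  \{t_k\}=\{l\tau:\ l\ge0,\ \text{the jammer sleeps at }l\tau\}
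  \cup\{jT:\ j\ge0\}.
\end{equation}
The second set provides an update as soon as a pulse ends.

\begin{definition}
The controller $(K,\tau)$ \emph{tolerates} $d$ if the
loop~\eqref{eq-plant},~\eqref{eq-trigger} is asymptotically stable for every
$T>0$ and every jammer of period $T$ and duty cycle at most $d$. We write
$\mathcal D(A,B)$ for the supremum of the values $d$ tolerated by some
$(K,\tau)$.
\end{definition}

\begin{quote}
\emph{[Problem formulation]}: Find the largest duty cycle that can be
tolerated on every controllable single-input plant, and find how much more can
be tolerated at a given order $n$.
\end{quote}

Logarithms are natural. A matrix is \emph{Schur} if its eigenvalues lie in the
open unit disc. We denote by $N$ the $n\times n$ matrix with ones on the
superdiagonal and zeros elsewhere. The \emph{chain of integrators} is the plant
with $A=N$ and $B=(0,\dots,0,1)^{\top}$.

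\section{Preliminaries}\label{sec-prel}

On a chain of integrators, holding the input replaces a decaying exponential
by its Taylor polynomial. We first bound the growth of these polynomials. Let
\[
  P_m(\xi)=\sum_{k=0}^m\frac{(-\xi)^k}{k!},\qquad r_n=(2\pi n)^{-1/(2n)}.
\]
The sequence $r_n$ is increasing and lies in $(0,1)$.

\begin{proposition}\label{prop-taylor}
For $\xi\ge0$ and $1\le m\le n$, we have
$|P_m(\xi)-e^{-\xi}|\le\xi^{m+1}$ and $|P_m(\xi)|\le e^{r_n\xi}$.
\end{proposition}
\begin{proof}
Taylor's formula gives the first bound. It also gives $P_m\ge e^{-\xi}$ for
even $m$ and $P_m\le e^{-\xi}$ for odd $m$. Note that $P_m'=-P_{m-1}$. For odd
$m$, it follows that $P_m$ decreases and that $-\xi^m/m!\le P_m(\xi)\le1$. Let
$m$ be even. If $P_{m-1}(\xi)\le0$, then $0<P_m(\xi)\le\xi^m/m!$. Otherwise
$P_{m-1}>0$ on $[0,\xi]$, and $0<P_m(\xi)\le1$. In all cases
$|P_m(\xi)|\le\max\{1,\xi^m/m!\}$. Finally, $m!\ge\sqrt{2\pi m}\,(m/e)^m$ and
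$ev\le e^v$ yield $\xi^m/m!\le(er_m\xi/m)^m\le e^{r_m\xi}\le e^{r_n\xi}$.
\end{proof}

The next result extracts one mode from a bounded sequence of traces. The
eigenvalues need not be distinct.

\begin{proposition}\label{prop-blaschke}
Let $G$ be an $n\times n$ Schur matrix with eigenvalues
$\zeta=\zeta_1,\zeta_2,\dots,\zeta_n$, and set
\[
  Q=\prod_{l=2}^n(G-\zeta_lI),\qquad \Pi(y)=\prod_{l=2}^n(1-\zeta_ly).
\]
Then $Q=\adj(\zeta I-G)$, $GQ=QG=\zeta Q$, and every $n\times n$ matrix $X$
satisfies
\[
  |\tr(XQ)|\le\pi n\,|\Pi(\bar\zeta)|\,\sup_{k\ge0}|\tr(XG^k)|.
\]
\end{proposition}
\begin{proof}
Let $p$ be the characteristic polynomial of $G$. By the Cayley--Hamilton
theorem, $\adj(zI-G)$ is the polynomial $(p(z)-p(w))/(z-w)$ evaluated at $w=G$.
Taking $z=\zeta$ gives the two identities. Now consider the Blaschke product
\[
  b(z)=\prod_{l=2}^n\frac{z-\zeta_l}{1-\bar\zeta_lz}=\sum_{k\ge0}b_kz^k .
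\]
Hardy's inequality~\cite[Ch.~3]{Duren} states that
$\sum_k|f_k|/(k+1)\le\frac12\int_0^{2\pi}|f(e^{it})|\dd t$ for
$f=\sum_kf_kz^k$ analytic on the closed unit disc. Since $b(e^{it})$ winds
monotonically $n-1$ times around the unit circle, we have
$\int_0^{2\pi}|b'(e^{it})|\dd t=2\pi(n-1)$. Taking $f=b'$ gives
$\sum_k|b_k|\le1+\pi(n-1)\le\pi n$. As $GQ=\zeta Q$, we have
$b(G)=Q/\overline{\Pi(\bar\zeta)}$. The bound follows from
$\tr(Xb(G))=\sum_kb_k\tr(XG^k)$.
\end{proof}

\section{Modal Decomposition and Control Strategy}\label{sec-design}

Our strategy is to place the closed-loop poles in a geometric progression.
Whatever its period, the jammer then interacts strongly with at most one mode.
We begin with the chain of integrators. For $q\ge2$, put $\lambda_i=q^{i-1}$,
let $F=N+BK$ be the companion matrix with eigenvalues
$-\lambda_1,\dots,-\lambda_n$, and let $H_0$ be the corresponding
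matrix~\eqref{eq-H}.

\begin{proposition}\label{prop-modal}
Let $0<d<1/(1+r_n)$. If $q$ is large enough, depending only on $n$ and $d$,
then there are norms $\|\cdot\|_T$ on $\real^n$, continuous in $T>0$, whose
induced norms satisfy
\[
  \|H_0(s)e^{F(T-s)}\|_T<1\qquad\text{for all }T>0,\ 0\le s\le dT.
\]
\end{proposition}
\begin{proof}
Define $c>0$ by $2c=1-d-r_nd$, and put $\theta_i=\lambda_iT$. We work in the
basis of eigenvectors $v_j=((-\lambda_j)^k)_{k=0}^{n-1}$ of $F$. The dual basis
consists of the coefficient vectors of the Lagrange polynomials
\[
  \ell_i(z)=\prod_{l\ne i}\frac{z+\lambda_l}{\lambda_l-\lambda_i}
  =\sum_{k=0}^{n-1}\ell_{ik}z^k .
\]
From the state $v_j$, the held input is $(-\lambda_j)^n$. Integrating the
chain, we find that $M=H_0(s)e^{F(T-s)}$ has the entries
\begin{equation}\label{eq-entries}
  M_{ij}=e^{-\lambda_j(T-s)}\sum_{k=0}^{n-1}
  \ell_{ik}(-\lambda_j)^kP_{n-k}(\lambda_js).
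\end{equation}

\emph{Diagonal entries.} The numbers $w_{ik}=\ell_{ik}(-\lambda_i)^k$ sum to
one over $k$. They are the coefficients of $\ell_i(-\lambda_iz)$, which tends
to $z^{i-1}$ as $q\to\infty$. Hence
$\varepsilon_q=\max_i\sum_k|w_{ik}-\delta_{k,i-1}|$ tends to zero. There is a
constant $C_n$ such that $|P_m(\xi)-1|\le C_n\xi e^{r_n\xi}$ for $m\le n$ and
$\xi\ge0$. For $j=i$ and $\xi=\lambda_is$, the sum in~\eqref{eq-entries} equals
\[
  P_{n-i+1}(\xi)+\sum_k(w_{ik}-\delta_{k,i-1})\,(P_{n-k}(\xi)-1).
\]
By Proposition~\ref{prop-taylor}, its modulus is at most
$(1+C_n\varepsilon_q\xi)e^{r_n\xi}\le e^{(r_n+c)\xi}$ for large $q$. Therefore
\[
  |M_{ii}|\le e^{((r_n+c)d-(1-d))\theta_i}\le e^{-c\theta_i}.
\]

\emph{Off-diagonal entries.} For $i\ne j$ we have $\ell_i(-\lambda_j)=0$, so we
may subtract $e^{-\lambda_js}$ from each $P_{n-k}(\lambda_js)$
in~\eqref{eq-entries}. The coefficients of $\ell_i$ all have the same sign. By
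Proposition~\ref{prop-taylor}, the sum has modulus at most
\[
  \sum_k|\ell_{ik}|\lambda_j^k\theta_j^{n-k+1}
  =\theta_j^{n+1}|\ell_i(1/T)|
  =\theta_j^{n+1}\prod_{l\ne i}\frac{1+\theta_l}{|\theta_l-\theta_i|}.
\]
Since $|\theta_l-\theta_i|\ge\frac12\max\{\theta_l,\theta_i\}$, we obtain
\[
  |M_{ij}|\le\phi_i\psi_j,\qquad
  \phi_i=(2+2/\theta_i)^{n-1},\qquad
  \psi_j=\theta_j^{n+1}e^{-(1-d)\theta_j}.
\]

\emph{The norm.} We have $\phi_i\psi_i/(1-e^{-c\theta_i})=\gamma(\theta_i)$,
where
\[
  \gamma(\theta)=\frac{2^{n-1}\theta^2(1+\theta)^{n-1}e^{-(1-d)\theta}}
  {1-e^{-c\theta}}.
\]
This function does not depend on $q$ and tends to zero at $0$ and at $\infty$.
Let $\gamma^*$ be its maximum. Choose a compact interval $J\subset(0,\infty)$
outside which $\gamma\le1/(n(1+\gamma^*))$. If $q>\max J/\min J$, then at most
one $\theta_i$ lies in $J$. Thus, for every $T$,
\[
  \Sigma=\sum_{i=1}^n\frac{\gamma(\theta_i)}{1+\gamma(\theta_i)}
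  \le\frac{\gamma^*}{1+\gamma^*}+\frac{n-1}{n(1+\gamma^*)}<1.
\]
Set $\beta_i=\phi_i/(1-e^{-c\theta_i}+\phi_i\psi_i)$, so that
$\sum_j\psi_j\beta_j=\Sigma$. Then
\[
  \sum_j|M_{ij}|\beta_j
  \le e^{-c\theta_i}\beta_i+\phi_i(\Sigma-\psi_i\beta_i)
  =\beta_i-\phi_i(1-\Sigma)<\beta_i .
\]
Hence $\|\sum_ix_iv_i\|_T=\max_i|x_i|/\beta_i$ is the required norm.
\end{proof}

We now pass to a general plant and a positive sampling period.

\begin{theorem}\label{thm-design}
Let $0<d<1/(1+r_n)$, and let $q$ be as in Proposition~\ref{prop-modal}. For
every controllable single-input pair $(A,B)$ of order $n$, there is $\eta>0$
with the following property. If $\lambda\ge1/\eta$, $0<\tau\le\eta/\lambda$,
and $K$ places the closed-loop poles at
$-\lambda,-\lambda q,\dots,-\lambda q^{n-1}$, then $(K,\tau)$ tolerates $d$.
In particular,
\[
  \mathcal D(A,B)\ge\frac1{1+r_n}>\frac12+\frac{\log n}{8n}.
\]
\end{theorem}
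\begin{proof}
Put the plant in controllable canonical form, and rescale it by
\begin{equation}\label{eq-scale}
  \tilde x_k(t)=\lambda^{1-k}x_k(t/\lambda),\qquad
  \tilde u(t)=\lambda^{-n}u(t/\lambda).
\end{equation}
The open-loop matrix becomes $N+BE$, where $E$ is a row vector with
$|E|=O(1/\lambda)$. The closed-loop matrix becomes $F$, the sampling period
becomes $\lambda\tau$, and the class of jammers is unchanged. So it suffices to
treat the hold matrices
\[
  H_E(v)=I+\int_0^ve^{(N+BE)w}\dd w\,F
\]
for all sufficiently small $E$ and $\tau$. Over one jammer period, the state is
multiplied by
\[
  W=H_E(h_p)\cdots H_E(h_1),\qquad \textstyle\sum_ih_i=T,\qquad
  h_1,\dots,h_{p-1}\le\tau,\qquad h_p\le dT+\tau .
\]
Let $\|\cdot\|_*$ be the norm given by a quadratic Lyapunov function of $F$.
Uniformly for $|E|\le1$, we have $H_E(v)=e^{Fv}+O(v^2)$ as $v\to0$. Hence there
are $\mu>0$ and $T_0\in(0,1]$ such that $\|H_E(v)\|_*\le e^{-\mu v}$ for
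$0\le v\le T_0$. We take $\tau\le T_0$ and distinguish three cases.

\textbf{Case (i): short periods.} If $T\le T_0$, then $\|W\|_*\le e^{-\mu T}$.

\textbf{Case (ii): long periods.} Let $\nu=\mu(1-d)/2$. Since $N$ is nilpotent,
some induced norm satisfies $\|N+BE\|\le\nu/2$ for all small $E$. Thus
$\|H_E(v)\|_*\le Ce^{\nu v}$ for all $v\ge0$, with $C$ independent of $E$. It
follows that
\[
  \|W\|_*\le Ce^{\nu T}e^{-\mu((1-d)T-1)}=Ce^{\mu-\nu T}.
\]
This is at most $1/2$ for $T\ge T_1$, where $T_1$ does not depend on $E$ or
$\tau$.

\textbf{Case (iii): $T\in[T_0,T_1]$.} A telescoping sum gives
$H_E(h_{p-1})\cdots H_E(h_1)=e^{F(T-h_p)}+O(\tau)$. With $s=\min\{h_p,dT\}$, we
get $W-H_0(s)e^{F(T-s)}\to0$ uniformly as $(E,\tau)\to0$. By compactness, the
norms in Proposition~\ref{prop-modal} are at most some $\varrho<1$ for
$T\in[T_0,T_1]$. So $\|W\|_T\le(1+\varrho)/2$ for small $E$ and $\tau$.

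For each $T$, all the matrices $W$ are therefore uniform contractions in one
norm. On $[jT,(j+1)T]$ the state is bounded by a fixed multiple of $|x(jT)|$,
so the loop is exponentially stable.

Finally, with $v=\log(2\pi n)/(4n)$, we have
$1/(1+r_n)=\frac12+\frac12\tanh v\ge\frac12+\frac12(v-v^3/3)$, and
$v^3/3<\log(2\pi)/(4n)$.
\end{proof}

\section{Instability Analysis for Arbitrary Gains}\label{sec-converse}

In this section, we present the main result. For plants of high order with
poles in a sector of the right half-plane, no gain and no sampling period
improve substantially on Theorem~\ref{thm-design}.

\begin{theorem}\label{thm-main}
For every $\kappa\ge1$ there is $n_0(\kappa)$ with the following property. Let
$n\ge n_0(\kappa)$, and suppose that every eigenvalue $a$ of $A$ satisfies
$|a|\le\kappa\re a$. Then, for every $K$ and every $\tau>0$, there is a jammer
with constant pulse width and duty cycle at most
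\[
  d=\frac12+\frac{2\log n}{n}
\]
under which the loop~\eqref{eq-plant},~\eqref{eq-trigger} is not asymptotically
stable. Its period and pulse width are integer multiples of $\tau$.
\end{theorem}

\begin{proof}
Suppose that the loop is asymptotically stable under all such jammers. We turn
this into a bound on traces, and then proceed in three steps:
\begin{enumerate}
\item Jammers that remove one packet per period force the sampled loop to have
  a pole $\zeta$ near $1$.
\item The response of this mode to pulses of all lengths has an explicit
  generating function, whose coefficients are bounded through
  Proposition~\ref{prop-blaschke}.
\item At a suitable point, this function is larger than the coefficient bound
  permits.
\end{enumerate}

Take $n$ large enough that $d<1$, and let $r=(1-d)/d\in(0,1)$. Write
\[
  \Phi=e^{A\tau},\qquad \Gamma=\int_0^\tau e^{Av}\dd v\,B,\qquad
  G=\Phi+\Gamma K=H(\tau).
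\]
Let $\alpha_1,\dots,\alpha_n$ be the eigenvalues of $\Phi$. From
$e^{a\tau}-1=a\int_0^\tau e^{av}\dd v$ and the sector condition, we get
\begin{equation}\label{eq-sector}
  |\alpha_j|\ge1,\qquad |\alpha_j-1|\le\kappa(|\alpha_j|-1).
\end{equation}

For integers $h,m\ge0$, consider the jammer with period $(m+1+h)\tau$ and pulse
width $h\tau$. Over each period, the state is multiplied by $H((h+1)\tau)G^m$.
The duty cycle is at most $d$ if $m+1\ge rh$, and this matrix is then Schur. In
particular $G$ is Schur. Let $D_h=H((h+1)\tau)-G^{h+1}$. The trace of a Schur
matrix has modulus at most $n$, so
\begin{equation}\label{eq-trace}
  |\tr(D_hG^m)|\le2n\qquad\text{whenever }m\ge\lfloor rh\rfloor .
\end{equation}
Since $H((h+1)\tau)=\Phi H(h\tau)+\Gamma K$, we also have
\begin{equation}\label{eq-rec}
  D_0=0,\qquad D_h=\Phi D_{h-1}+\Gamma K(I-G^h).
\end{equation}
Number the eigenvalues $\zeta_1,\dots,\zeta_n$ of $G$ so that $\zeta=\zeta_1$
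is nearest to $1$, and put $\delta=|1-\zeta|>0$. We will use the sensitivity
function
\begin{equation}\label{eq-S}
  S(y)=1+yK(I-yG)^{-1}\Gamma=\frac{\det(I-y\Phi)}{\det(I-yG)}
  =\prod_{j=1}^n\frac{1-\alpha_jy}{1-\zeta_jy}.
\end{equation}

\begin{claim}\label{claim-slow}
We have $\delta^2\le4\kappa(3\log n+8)/n$.
\end{claim}
\noindent\emph{Proof of Claim~\ref{claim-slow}:}
Let $R=\max_j|\alpha_j|$. Then $|K\Gamma|=|\tr G-\tr\Phi|\le2nR$. For $h=1$,
\eqref{eq-trace} and~\eqref{eq-rec} give
$|KG^m\Gamma-KG^{m+1}\Gamma|\le2n$ for all $m\ge0$. Hence
$|KG^m\Gamma|\le2nR(m+1)$. On the circle $|y|=\theta=1-1/n$, this yields
\begin{equation}\label{eq-Sbound}
  |S(y)|\le1+\frac{2nR\theta}{(1-\theta)^2}\le2n^3R.
\end{equation}
We average $\log|S|$ over this circle with the probability density
$(1-\kappa^{-1}\cos t)/(2\pi)$. The Fourier series of the logarithm gives
\[
  \Psi(\xi):=\int_0^{2\pi}\log|1-\xi e^{it}|\,
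  \frac{1-\kappa^{-1}\cos t}{2\pi}\dd t=
  \begin{cases}
    \frac1{2\kappa}\re\xi, & |\xi|\le1,\\[2pt]
    \log|\xi|+\frac1{2\kappa}\re(1/\xi), & |\xi|\ge1.
  \end{cases}
\]
Along each ray, $\Psi$ is $\frac32$-Lipschitz as a function of $\log|\xi|$.
Therefore $|\Psi(\theta\xi)-\Psi(\xi)|\le3/n$. By~\eqref{eq-S}
and~\eqref{eq-Sbound},
\[
  \sum_j\Psi(\alpha_j)-\sum_j\Psi(\zeta_j)\le\log(2n^3R)+6.
\]
By~\eqref{eq-sector}, $|1-1/\alpha_j|\le\kappa\log|\alpha_j|$, so
$\Psi(\alpha_j)\ge\frac1{2\kappa}$ for every $j$. For an eigenvalue of modulus
$R$ we use instead $\Psi(\alpha_j)\ge\frac1{2\kappa}+\log R-1$. The terms
$\log R$ cancel, leaving
\[
  \frac1{2\kappa}\sum_j(1-\re\zeta_j)\le\log(2n^3)+7\le3\log n+8.
\]
The claim follows because $\delta^2\le|1-\zeta_j|^2\le2(1-\re\zeta_j)$.
\claimend

From now on, $n$ is so large that $\delta\le1/2$. Let $Q$ and $\Pi$ be as in
Proposition~\ref{prop-blaschke}, and define
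\[
  c_h=\tr(D_hQ),\qquad C(y)=\sum_{h\ge0}c_hy^h.
\]

\begin{claim}\label{claim-gen}
We have $|c_h|\le2\pi n^2|\Pi(\bar\zeta)|\,|\zeta|^{-rh}$ for all $h$, and
$|\alpha_j|\,|\zeta|^r\le1$ for all $j$. For $|y|<|\zeta|^r$,
\begin{equation}\label{eq-gen}
  C(y)=\frac{(1-\zeta)y}{(1-y)(1-\zeta y)}\;\Pi(y)\;
  \prod_{j=1}^n\frac{\zeta-\alpha_j}{1-\alpha_jy}.
\end{equation}
\end{claim}
\noindent\emph{Proof of Claim~\ref{claim-gen}:}
Apply Proposition~\ref{prop-blaschke} to $X=D_hG^{\lfloor rh\rfloor}$. As
$\tr(XQ)=\zeta^{\lfloor rh\rfloor}c_h$, the bound on $c_h$ follows
from~\eqref{eq-trace}. Hence $C$ is analytic for $|y|<|\zeta|^r$.

By~\eqref{eq-rec}, $D_hQ=\Phi D_{h-1}Q+(1-\zeta^h)\Gamma KQ$. Summing over $h$
and taking traces gives, for small $y$,
\[
  C(y)=\frac{(1-\zeta)y}{(1-y)(1-\zeta y)}\,KQ(I-y\Phi)^{-1}\Gamma .
\]
From $I-y\Phi=I-yG+y\Gamma K$ we obtain
$(I-y\Phi)^{-1}\Gamma=(I-yG)^{-1}\Gamma/S(y)$. Moreover,
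$Q(I-yG)^{-1}=Q/(1-\zeta y)$. Since $\zeta I-G$ is singular with adjugate $Q$,
\[
  KQ\Gamma=\det(\zeta I-G+\Gamma K)=\prod_j(\zeta-\alpha_j).
\]
These identities and~\eqref{eq-S} prove~\eqref{eq-gen} for small $y$, and so on
the whole disc. As $\Pi$ has no zero in the closed unit disc, each $1/\alpha_j$
is a pole of the right-hand side. It must therefore have modulus at least
$|\zeta|^r$.
\claimend

We evaluate $C$ at the point $y$ defined by
\[
  \varepsilon=(1-r)|\zeta|,\qquad
  y_0=(1-\varepsilon)\bar\zeta+\varepsilon,\qquad
  y=(1-\delta/n)\,y_0 .
\]
Using $1-|\zeta|\le\log(1/|\zeta|)$, we have
$|y_0|\le|\zeta|\,(1+(1-r)(1-|\zeta|))\le|\zeta|^r$. Summing the coefficient
bound of Claim~\ref{claim-gen} thus gives
\begin{equation}\label{eq-upper}
  |C(y)|\le2\pi n^3\,|\Pi(\bar\zeta)|/\delta .
\end{equation}

\begin{claim}\label{claim-lower}
At this point,
$\displaystyle|C(y)|\ge\frac{|\Pi(\bar\zeta)|}{48\,\delta}
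\exp\Big(\frac{n\varepsilon}2-2n\kappa^2\varepsilon^2-2\kappa\Big)$.
\end{claim}
\noindent\emph{Proof of Claim~\ref{claim-lower}:}
We estimate the three factors of~\eqref{eq-gen} in turn.

First, $|1-y_0|\le\delta$. Hence $|y|\ge(1-\delta)^2\ge1/4$, $|1-y|\le2\delta$,
and $|1-\zeta y|\le3\delta$. The first factor has modulus at least
$1/(24\delta)$.

Second, let $l\ge2$ and $X_l=(1-\zeta_l)/(1-\zeta_l\bar\zeta)$. Then
$1-X_l=\zeta_l(1-\bar\zeta)/(1-\zeta_l\bar\zeta)$. Because $\zeta$ is nearest
to $1$, we have $|1-X_l|\le|X_l|$, that is, $\re X_l\ge1/2$. Consequently
\[
  \left|\frac{1-\zeta_ly_0}{1-\zeta_l\bar\zeta}\right|
  =|1-\varepsilon+\varepsilon X_l|\ge1-\frac\varepsilon2 .
\]
Also $|1-\zeta_ly|\ge(1-\delta/n)|1-\zeta_ly_0|$, since
$\re(1-\zeta_ly_0)\ge0$. Multiplying over $l$, and using
$\log(1-v)\ge-v-v^2$ on $[0,1/2]$, we get
\[
  |\Pi(y)|\ge(1-\delta)(1-\varepsilon/2)^n|\Pi(\bar\zeta)|
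  \ge\tfrac12e^{-n\varepsilon/2-n\varepsilon^2/4}\,|\Pi(\bar\zeta)|.
\]

Third, let $\alpha$ be any of the $\alpha_j$. Claim~\ref{claim-gen} gives
$|\alpha y_0|\le1$ and $|\alpha\zeta|\le1$. The latter implies
$(|\alpha|^2-1)(1-|\zeta|^2)\ge(|\alpha|-1)^2$. By~\eqref{eq-sector},
\[
  |\alpha-\zeta|^2=|1-\alpha\bar\zeta|^2+(|\alpha|^2-1)(1-|\zeta|^2)
  \ge|1-\alpha\bar\zeta|^2+\kappa^{-2}|1-\alpha|^2 .
\]
In particular, $\delta\le|1-\alpha|+|\alpha-\zeta|\le2\kappa|\alpha-\zeta|$.
The Cauchy--Schwarz inequality now yields
\begin{align*}
  |1-\alpha y|
  &\le(1-\varepsilon)|1-\alpha\bar\zeta|+\varepsilon|1-\alpha|+\delta/n\\
  &\le\Big(\sqrt{(1-\varepsilon)^2+\kappa^2\varepsilon^2}
     +\frac{2\kappa}n\Big)|\alpha-\zeta|
  \le\Big(1-\varepsilon+\kappa^2\varepsilon^2+\frac{2\kappa}n\Big)
     |\alpha-\zeta|.
\end{align*}
So the last factor has modulus at least
$\exp(n\varepsilon-n\kappa^2\varepsilon^2-2\kappa)$. The product of the three
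bounds proves the claim.
\claimend

Since $\Pi(\bar\zeta)\ne0$, Claim~\ref{claim-lower} and~\eqref{eq-upper} give
\begin{equation}\label{eq-final}
  \frac{n\varepsilon}2-2n\kappa^2\varepsilon^2-2\kappa\le3\log n+\log(96\pi).
\end{equation}
Let $n\to\infty$ with $\kappa$ fixed. Then $1-r=(2d-1)/d=(8+o(1))(\log n)/n$.
By Claim~\ref{claim-slow}, $|\zeta|\to1$ uniformly in $A$, $B$, $K$ and $\tau$.
The left-hand side of~\eqref{eq-final} is therefore $(4+o(1))\log n$. This is a
contradiction for $n\ge n_0(\kappa)$.
\end{proof}

Theorems~\ref{thm-design} and~\ref{thm-main} prove~\eqref{eq-intro}. Taking
$\kappa=1$, they have the following consequence.

\begin{corollary}
Every controllable single-input plant has a controller $(K,\tau)$ that
tolerates $d=1/2$. For each $d\in(1/2,1)$ and all sufficiently large $n$, no
controller $(K,\tau)$ tolerates $d$ on any single-input plant of order $n$
whose poles are real and nonnegative.
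\end{corollary}

\begin{remark}
The jammers in Theorem~\ref{thm-main} destroy $h$ packets out of every $m+1+h$,
so their duty cycle equals their packet-loss rate. They gain nothing from
aiming short pulses at the sampling instants. The conclusion carries over to
any class of attacks that contains these jammers.
\end{remark}

\begin{remark}
Some assumption on the spectrum is needed: if $A$ is Hurwitz, then $K=0$
tolerates every $d<1$. The sector condition allows poles at the origin, and it
places no restriction on the size or spacing of the poles.
\end{remark}

\section{Examples}\label{sec-examples}

We now examine two natural alternatives to the design of
Section~\ref{sec-design}. Both analyses use a continuous-time counterpart
of~\eqref{eq-gen}. For any single-input triple $(A,B,K)$, let $F=A+BK$ and
\begin{gather*}
  g(s,t)=\tr\big((H(s)-e^{Fs})e^{Ft}\big),\qquad \omega(t)=KFe^{Ft}B,\\
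  S_c(z)=1+K(zI-F)^{-1}B=\frac{\det(zI-A)}{\det(zI-F)}.
\end{gather*}
The matrix $D(s)=H(s)-e^{Fs}$ satisfies $D'=AD+BK(I-e^{Fs})$ and $D(0)=0$. Its
Laplace transform is $-z^{-1}(zI-A)^{-1}BKF(zI-F)^{-1}$. Since
$(zI-A)^{-1}B=(zI-F)^{-1}B/S_c(z)$, we obtain, for large $\re z$,
\begin{equation}\label{eq-laplace}
  zS_c(z)\int_0^\infty e^{-zs}g(s,t)\dd s
  =-KF(zI-F)^{-2}e^{Ft}B
  =-\int_0^\infty e^{-zs}s\,\omega(s+t)\dd s .
\end{equation}

We also need the following standard facts on Laguerre polynomials; see
\cite[Ch.~22]{AS} and \cite[Thm.~8.22.1]{Szego}.
\begin{itemize}
\item[(L1)] The function $e^{-t}L^{(1)}_{k-1}(t)$ has Laplace transform
  $1-(z/(z+1))^k$ and derivative $-e^{-t}L^{(2)}_{k-1}(t)$.
\item[(L2)] For $t\ge0$, $|L^{(2)}_{k-1}(t)|\le\binom{k+1}2e^{t/2}$.
\item[(L3)] Uniformly on compact subsets of $(0,\infty)$,
  \[
    L^{(2)}_m(t)=\pi^{-1/2}e^{t/2}t^{-5/4}m^{3/4}
    \cos\big(2\sqrt{mt}-\tfrac{5\pi}4\big)+O(m^{1/4}).
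  \]
\end{itemize}

\subsection{Example 1: the repeated-pole gain}

Let $K_\lambda$ place all closed-loop poles at $-\lambda$, as in~\cite{FM12}.
For large $\lambda$ and fast sampling, this gain beats any one given jammer.
The situation is quite different when the jammer moves second.

\begin{proposition}\label{prop-repeated}
For all sufficiently large $n$ and every controllable single-input plant of
order $n$, there is $\eta>0$ with the following property. If
$\lambda\ge1/\eta$ and $0<\tau\le\eta/\lambda$, then $(K_\lambda,\tau)$ does
not tolerate $d=3(\log n)^2/n$.
\end{proposition}
\begin{proof}
Consider first the chain of integrators with $\lambda=1$. Then
$S_c(z)=(z/(z+1))^n$, and (L1) gives $\omega(t)=e^{-t}L^{(2)}_{n-1}(t)$.
Inverting~\eqref{eq-laplace}, we find
\[
  g(s,t)=-\int_0^s\sum_{i=0}^n\binom ni\frac{(s-v)^i}{i!}\;
  v\,\omega(t+v)\dd v .
\]
Let $j=\lceil2\log n\rceil$ and $s=j^2/n$. Choose $t\in[2,3]$ at which the
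cosine in (L3), with $m=n-1$, equals one. As $s\sqrt n\to0$, we have
$\omega\ge1$ on $[t,t+s]$ for large $n$. Keeping only the term $i=j$ and using
Stirling's formula,
\[
  |g(s,t)|\ge\binom nj\frac{s^{j+2}}{(j+2)!}
  =(1+o(1))\frac{j\,e^{2j}}{2\pi n^2}>2n .
\]
Hence $|\tr(H(s)e^{Ft})|>n$, and $H(s)e^{Ft}$ has spectral radius larger than
one. Moreover, $s/(s+t)<3(\log n)^2/n$.

For a general plant, let the jammer sleep for
$\lceil t/(\lambda\tau)\rceil$ sampling periods and then act for
$\lceil s/(\lambda\tau)\rceil$ sampling periods. The state is multiplied by the
same matrix in every period. In the coordinates~\eqref{eq-scale}, this matrix
tends to the matrix $H(s)e^{Ft}$ above as $\lambda\to\infty$ and
$\lambda\tau\to0$, exactly as in Case~(iii) of the proof of
Theorem~\ref{thm-design}. The duty cycle tends to $s/(s+t)$. Continuity of the
spectral radius completes the proof.
\end{proof}

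Algorithm~1 of~\cite{FM12} produces sampling periods
$\tau_\lambda\le\|A+BK_\lambda\|^{-1}\le\lambda^{-n}$ in canonical coordinates,
so the proposition applies to them for large $\lambda$.

\subsection{Example 2: dynamic compensation of a chain of integrators}

Suppose that the operator, whose observation channel is not jammed, runs a
compensator $\dot x_c=A_cx_c+B_cx$ of order $n_c\ge0$. In this example the
updates are continuous: $u=K_1x+K_2x_c$ while the jammer sleeps, and $u$ keeps
its last value during each pulse. The compensator need not be stable.

\begin{theorem}\label{thm-dynamic}
There is an absolute constant $c_0>0$ with the following property. Let the
plant be the chain of $n\ge2$ integrators, and let $d\in(1/2,1)$. If the above
loop is asymptotically stable for all jammers with constant pulse width and
duty cycle at most $d$, then
\[
  n+n_c\ge\frac{c_0}{n^{10}}\Big(\frac d{1-d}\Big)^{n-2}.
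\]
\end{theorem}
\begin{proof}
Let $(A,B,K)$ describe the joint state $(x,x_c)$, of dimension $p=n+n_c$. Put
$r=(1-d)/d$ and $k=n+1$. We use only three facts: $z^n$ divides $\det(zI-A)$,
the matrix $F$ is Hurwitz, and
\begin{equation}\label{eq-cone}
  |g(s,t)|\le2p\qquad\text{for }t\ge rs\ge0 .
\end{equation}
The last two follow from the stability assumption, as in~\eqref{eq-trace}. All
three are preserved by a change of the unit of time.

Let $f$ be the inverse Laplace transform of $S_c(z)/z^n$. It is a nonzero
decaying exponential polynomial on $[0,\infty)$, with $f(0)=0$ and
$f^{(k)}=\omega$. Let
\[
  \Lambda=\sup_{t>t'\ge0}\frac{|f(t)-f(t')|}{\sqrt{t-t'}}\in(0,\infty).
\]
Replacing $(A,B)$ by $(\ell A,\ell B)$ replaces $f(t)$ by
$\ell^{1-n}f(\ell t)$. We may therefore choose the unit of time so that
$|f(t_0+1)-f(t_0)|\ge\Lambda/2$ for some $t_0\ge0$.

Dividing~\eqref{eq-laplace} by $z^k$ and inverting gives
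\begin{equation}\label{eq-V}
  V(s,t):=\int_0^sf(s-v)g(v,t)\dd v
  =-\int_0^s\frac{(s-v)^{k-1}}{(k-1)!}\,v\,f^{(k)}(v+t)\dd v .
\end{equation}
By~\eqref{eq-cone}, $|V(s,t)|\le2p\Lambda s^{3/2}$ for $t\ge rs$. We integrate
along the rays of slope $r$. With $\beta=(24k^2)^{-2}$ and $\sigma=r\beta$,
define
\begin{equation}\label{eq-U}
  U(t)=\int_0^\infty e^{-\sigma s}V(s,t+rs)\dd s,\qquad\text{so that}\quad
  |U(t)|\le3p\Lambda\sigma^{-5/2}\quad(t\ge0).
\end{equation}
Let $\partial$ denote differentiation. For $a>0$, the operator
$\sigma-a\partial$ is invertible on decaying exponential polynomials, with
$(\sigma-a\partial)^{-1}\varphi(t)=\int_0^\infty e^{-\sigma v}\varphi(t+av)\dd v$.
Inserting the last expression of~\eqref{eq-V} into~\eqref{eq-U}, with $s=v+w$,
gives
\[
  U=-(\sigma-(1+r)\partial)^{-2}(\sigma-r\partial)^{-k}\partial^kf .
\]
Hence, by (L1),
\begin{equation}\label{eq-key}
  (\sigma-(1+r)\partial)^2U=-(-r)^{-k}(f-f_1),\qquad
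  f_1(t)=\int_0^\infty e^{-v}L^{(1)}_{k-1}(v)\,f(t+v/\beta)\dd v .
\end{equation}
The function $f_1$ varies slowly. Indeed, integration by parts, (L1) and (L2)
give
\[
  |f_1'(t)|=\beta\left|\int_0^\infty e^{-v}L^{(2)}_{k-1}(v)
  \big(f(t+v/\beta)-f(t)\big)\dd v\right|
  \le3k^2\sqrt\beta\,\Lambda=\frac\Lambda8 .
\]

Fix a smooth function $\chi\ge0$ of integral one with compact support in
$(0,1/256)$, and let
\[
  Z=\int\chi(v)\big[(f-f_1)(t_0+1+v)-(f-f_1)(t_0+v)\big]\dd v .
\]
On the support of $\chi$, the bracket differs from $f(t_0+1)-f(t_0)$ by at most
$2\Lambda/16+\Lambda/8$. Thus $|Z|\ge\Lambda/4$. On the other hand, we may
insert~\eqref{eq-key}, move both derivatives onto $\chi$, and
apply~\eqref{eq-U}. This gives $|Z|\le C\,r^kp\Lambda(r\beta)^{-5/2}$ with an
absolute constant $C$. It follows that
$p\ge(4C)^{-1}(24k^2)^{-5}r^{-(n-3/2)}$, which implies the theorem.
\end{proof}

\section{Conclusions and Future Work}\label{sec-conclusions}

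When the period of a PWM jammer is known, static linear feedback can beat any
duty cycle below one. We have shown that, when the jammer chooses its period
last, the level that can be guaranteed for all controllable single-input plants
is exactly one half. For plants with poles in a fixed sector of the right
half-plane, the excess over one half is of order $(\log n)/n$ as $n\to\infty$.
Geometrically separated poles attain this order.

Several questions remain open. The constants $1/8$ and $2$ in~\eqref{eq-intro}
do not match. The threshold $n_0(\kappa)$ given by our proof is large, so
Theorem~\ref{thm-main} says nothing about low orders. Our design uses very high
gains, and we have not bounded its transients. Finally,
Theorem~\ref{thm-dynamic} is restricted to chains of integrators with
continuous updates, and we do not know whether compensators of exponential
order can tolerate a fixed duty cycle above one half.

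\end{document}
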